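\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cw}{cw}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{The worst-case time to $\epsilon$-efficiency of log-linear learning\\ on every interaction network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long log-linear learning needs to bring the expected potential of an $N$-player potential game within $\epsilon N$ of its maximum, when the interactions are bounded by a given weighted network. Utilities lie in $[0,1]$, each player has total interaction weight at most one, and the number of actions is at most a fixed $A\ge4$. The temperature is constant in time and may be tuned to the game. Let $w(\delta)$ be the smallest cutwidth left after splitting the network into blocks by deleting weight at most $\delta N$. We prove that, on every such network, the number of revisions per player needed for the worst game and the worst initialization lies between
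\[
\sqrt\epsilon\,e^{c\,w(C\epsilon)/\epsilon}\qquad\text{and}\qquad C\epsilon^{-2}e^{C\,w(c\epsilon)/\epsilon}
\]
for $\epsilon\le1/4$, where $c$ and $C$ depend only on $A$. No bound on the number of neighbors is needed. For small $\epsilon$ and large $N$, the exponent is $\Theta(\epsilon^{-d})$ on $d$-dimensional tori, $\Theta(\epsilon^{-1}\log(1/\epsilon))$ on complete binary trees, and $\Theta(N/\epsilon)$ on expanders. Both bounds extend to binary log-linear learning, and the upper bound withstands sufficiently small adaptive perturbations.
\end{abstract}

\section{Introduction}

Potential games are a standard model for systems of many autonomous agents, such as sensor networks and teams of vehicles. When the potential represents the system objective, the most desirable Nash equilibria are its maximizers. Log-linear learning \cite{blume} is a decentralized rule that selects these equilibria in the long run as its noise vanishes.

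This guarantee is useful only if the long run arrives soon enough. Maddux, Ouhamma, Catic and Kamgarpour \cite{maddux} proved a finite-time version for general potential games. With $N$ players, $A$ actions and a potential in $[0,1]$, the expected potential is $\epsilon$-optimal after $(A^N/\epsilon)^{O(1/\Delta)}$ rounds, where $\Delta$ is the gap between the two largest potential values. They also point out that NP-hardness stands in the way of a general bound polynomial in $N$.

A designer usually knows who can affect whom, and how strongly, even without knowing the payoffs. We ask what convergence time this knowledge guarantees. The answer is governed by one combinatorial quantity, the cutwidth that remains after a small amount of interaction is discarded.

\subsection{Related work}

Finite-time efficiency bounds preceding \cite{maddux} concern special payoffs, such as routing games \cite{asadpour} and games with interchangeable players \cite{shah}. The role of the network has mostly been studied in two-action coordination games. Ellison \cite{ellison} contrasted the ring with the complete graph, and Young \cite{young} bounded waiting times on close-knit graphs independently of $N$. Montanari and Saberi \cite{montanari} showed that a tilted cutwidth governs the time until all players adopt the risk-dominant action. Their characterization holds on a fixed graph as the noise vanishes. Cutwidth also gives upper bounds on mixing times \cite{berger,auletta}. On lattices, nucleation theory describes the relaxation of the Ising model in a weak field \cite{schonmann}.

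The closest work is by Hutchcroft, Rospuskova and Tamuz \cite{hrt}. They study the pure coordination game on graphs of bounded degree. Log-linear learning becomes nearly efficient after boundedly many revisions per player if the graphs are hyperfinite, and no local action-symmetric heuristic does so otherwise. Their positive result uses entropy dissipation, a method that goes back to Holley \cite{holley} and is applied to slowly mixing chains in \cite{liu}. Our upper bound combines this method with the canonical paths of \cite{berger}.

To our knowledge, no earlier result gives matching upper and lower bounds on the time to $\epsilon$-efficiency for each network, uniformly in the number of players.

\subsection{Contributions}

\begin{itemize}
\item For every normalized weighted network, we bound the worst-case convergence time of constant-temperature log-linear learning from both sides (Theorem~\ref{thm:main}). For fixed $A\ge4$, the bounds match up to constant factors in the exponent and in the accuracy, and a prefactor polynomial in $1/\epsilon$.
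\item We characterize the network sequences on which this time is linear, polynomial or subexponential in $N$ at every fixed accuracy (Corollary~\ref{cor:classes}). We compute the exponent for several families (Corollary~\ref{cor:examples}).
\item We extend both bounds to two-point feedback (Theorem~\ref{thm:binary}), and the upper bound to perturbed choices (Theorem~\ref{thm:robust}).
\end{itemize}

The main technical contribution is the lower bound. At accuracy $\epsilon$ the temperature can be of order $\epsilon$ however large $N$ is, so an energy barrier alone does not prove slow convergence. Two further obstacles must be overcome.
\begin{itemize}
\item The number of ways to cross a barrier may offset its height. We construct a metastable set whose escape rate at each player is small, independently of $N$ and of the degrees (Lemma~\ref{lem:trap}).
\item In a large network some group escapes early, and its behavior may spread exponentially fast. We show that either the spread can be confined to small blocks, or the network supports a second game with a much higher barrier (Lemma~\ref{lem:slow} and the proof of Theorem~\ref{thm:main}).
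\end{itemize}

\noindent\textit{Notations:} We write $[N]=\{1,\dots,N\}$, $S+v=S\cup\{v\}$ and $S-v=S\setminus\{v\}$. For a vector $g$, we set $g(S)=\sum_{v\in S}g_v$. Logarithms are natural, and $\KL$ denotes relative entropy.

\section{Problem setup}

Player $i\in[N]$ has at most $A$ actions and a utility $U_i$ with values in $[0,1]$. The game has an exact potential $\Phi$, that is,
\[
U_i(a_i',a_{-i})-U_i(a)=\Phi(a_i',a_{-i})-\Phi(a)\qquad\text{for all }i,\ a,\ a_i'.
\]
The range of $\Phi$ has length at most $N$. We define the \emph{loss} of a distribution $\mu$ over action profiles as
\[
\ell(\mu)=\frac1N\Big(\max_a\Phi(a)-\E_{a\sim\mu}\Phi(a)\Big),
\]
and call $\mu$ \emph{$\epsilon$-efficient} if $\ell(\mu)\le\epsilon$. This is the guarantee of \cite{maddux} for the game with utilities $U_i/N$, whose potential can be taken in $[0,1]$. In that game $\Delta\le1/N$, so the exponent $1/\Delta$ in their bound is at least $N$.

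\begin{definition}
A \emph{network} is a symmetric nonnegative $N\times N$ matrix $J$ with zero diagonal and row sums at most one. A potential game is \emph{played on $J$} if, for all $i\ne j$ and all $a,a_i',a_j'$,
\[
\big|\Phi(a_i',a_j',a_{-ij})-\Phi(a_i',a_{-i})-\Phi(a_j',a_{-j})+\Phi(a)\big|\le J_{ij}.
\]
\end{definition}

Thus $J_{ij}$ bounds the effect of player $j$ on the gain from any deviation of player $i$. Interactions need not be pairwise. Any potential game in which each utility depends on at most $d\ge1$ other players is played on a network once the utilities are divided by $2d$.

For disjoint sets $X,Y$, let $J(X,Y)=\sum_{i\in X,j\in Y}J_{ij}$. Given profiles $a,b$, let $a^X$ agree with $b$ on $X$ and with $a$ elsewhere. Telescoping over $X$ and over $Y$ gives
\begin{equation}\label{eq:swap}
\big|\Phi(a^{X\cup Y})-\Phi(a^X)-\Phi(a^Y)+\Phi(a)\big|\le J(X,Y).
\end{equation}

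The \emph{cutwidth} $\cw(B)$ of $B\subseteq[N]$ is the minimum, over orderings of $B$, of the largest value of $J(X,B\setminus X)$ on an initial segment $X$. It does not increase when we pass to a subset. For a partition $\cP$ of a set of players, $\cut(\cP)$ is the total weight of the unordered pairs that lie in different blocks.

\begin{definition}
For $\delta>0$, the \emph{residual cutwidth} of $J$ is
\[
w_J(\delta)=\min\Big\{\max_{B\in\cP}\cw(B)\ :\ \cP\text{ partitions }[N],\ \cut(\cP)\le\delta N\Big\}.
\]
\end{definition}

This quantity is nonincreasing in $\delta$ and can be far below $\cw([N])$. For example, take the disjoint union of a path with weights $1/2$ and a clique on $m=\lfloor\sqrt N\rfloor$ players with weights $1/m$. Its cutwidth has order $\sqrt N$, but $w_J(\delta)\le1/2$ as soon as $m\le2\delta N$.

\section{Convergence of log-linear learning}

\subsection{Algorithm and background}

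The initial profile has distribution $\mu^0$. In each round one player $i$ is selected uniformly, independently of the past. She replaces her action by a sample from
\[
p_i(x\mid a_{-i})=\frac{e^{\beta U_i(x,a_{-i})}}{\sum_y e^{\beta U_i(y,a_{-i})}},
\]
where the inverse temperature $\beta\in[0,\infty)$ is constant. We denote the distribution after $t$ rounds by $\mu^t$. The rule $p_i$ is the conditional law of $a_i$ under the Gibbs distribution $\pi(a)\propto e^{\beta\Phi(a)}$. Hence each player's revision is reversible with respect to $\pi$.

\subsection{Convergence time on general networks}

For a game $\Gamma$, let $\tau(\Gamma,\beta,\epsilon)$ be the least integer $t_0\ge0$ such that $\ell(\mu^t)\le\epsilon$ for all $\mu^0$ and all $t\ge t_0$. It is infinite if there is no such integer. We define
\[
T_J(\epsilon)=\sup_\Gamma\ \inf_{\beta\ge0}\ \tau(\Gamma,\beta,\epsilon),
\]
where $\Gamma$ ranges over the potential games played on $J$ with at most $A$ actions per player and utilities in $[0,1]$.

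\begin{theorem}\label{thm:main}
Let $A\ge4$ and $\epsilon\in(0,1/4]$. For every network $J$ on $N$ players,
\[
\sqrt\epsilon\,\exp\Big(\frac{w_J(2^{16}\epsilon)}{256\,\epsilon}\Big)
\ \le\ \frac{T_J(\epsilon)}N\ \le\
\frac{C_A}{\epsilon^2}\exp\Big(6\log A\cdot\frac{w_J(\epsilon/8)}{\epsilon}\Big),
\]
where $C_A$ depends only on $A$. The upper bound holds with $\beta=4\log A/\epsilon$ in every game.
\end{theorem}

The upper bound involves no suboptimality gap, and the players need to know neither the network nor a partition. The lower bound allows $\beta$ to be chosen with full knowledge of the game. Its instances are two-action coordination games with individual biases, in which each player also makes an unrelated private binary choice. To the precision of the theorem, these simple games are therefore as slow as any potential game on the same network. We have not optimized the constants.

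A sequence of networks is \emph{hyperfinite} if, for every $\delta>0$, its members have partitions with cut at most $\delta N$ and block sizes bounded independently of $N$.

\begin{corollary}\label{cor:classes}
Fix $A\ge4$ and a sequence of networks $J_N$ on $N$ players. In the following statements the implied constants may depend on $\epsilon$ or $\delta$.
\begin{enumerate}
\item $T_{J_N}(\epsilon)=O(N)$ for every $\epsilon>0$ if and only if the sequence is hyperfinite.
\item $T_{J_N}(\epsilon)\le N^{O(1)}$ for every $\epsilon>0$ if and only if $w_{J_N}(\delta)=O(\log N)$ for every $\delta>0$.
\item $T_{J_N}(\epsilon)\le e^{o(N)}$ for every $\epsilon>0$ if and only if $w_{J_N}(\delta)=o(N)$ for every $\delta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:blocks} below and the bound $\cw(B)\le|B|$, hyperfiniteness is equivalent to $w_{J_N}(\delta)=O(1)$ for every $\delta>0$. All three statements now follow from Theorem~\ref{thm:main}.
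\end{proof}

The first statement is the analogue, for general potential games on weighted networks, of the dichotomy in \cite{hrt}.

\subsection{Convergence time on specific networks}

We regard a graph of maximum degree $d_{\max}$ as a network with weight $1/d_{\max}$ on each edge.

\begin{corollary}\label{cor:examples}
Fix $A\ge4$ and a family in Table~\ref{tab:rates}, together with its parameters. The stated estimate holds for all sufficiently small $\epsilon$ and all $N$ sufficiently large in terms of $\epsilon$.
\end{corollary}

\begin{table}[h]
\centering
\caption{Worst-case convergence time of log-linear learning.}\label{tab:rates}
\begin{tabular}{ll}
\toprule
\textbf{Network} & $\log(T_J(\epsilon)/N)$\\
\midrule
Torus $\mathbb Z_n^d$, nearest neighbors & $\Theta(\epsilon^{-d})$\\
Torus $\mathbb Z_n^d$, $J_{ij}\propto\operatorname{dist}(i,j)^{-d-s}$, row sums one, $0<s<1$ & $\Theta(\epsilon^{-d/s})$\\
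Complete binary tree & $\Theta(\epsilon^{-1}\log(1/\epsilon))$\\
Planar graph of bounded degree & $O(\epsilon^{-2})$\\
Complete graph, or expander of bounded degree & $\Theta(N/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix~\ref{app:examples}. Both the cycle and the binary tree need blocks of size $\Theta(1/\epsilon)$ to achieve a cut of $\epsilon N$, yet their exponents differ. Thus the block size in the definition of hyperfiniteness does not determine the convergence time.

\section{Proof of Theorem~\ref{thm:main}}

We state four lemmas, deduce the theorem, and then prove the two lemmas behind the lower bound. The other two are proved in Appendix~\ref{app:upper}. The first shows that blocks of small cutwidth can also be taken small in size.

\begin{lemma}\label{lem:blocks}
Let $w=w_J(\delta)$. There is a partition of $[N]$ with cut at most $2\delta N$ whose blocks have cutwidth at most $w$ and size at most $\max\{1,\lceil w/\delta\rceil\}$.
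\end{lemma}

The second replaces the global log-Sobolev inequality of \cite{maddux} by an inequality with an additive defect. Write $D(\mu)=\KL(\mu\|\pi)$. For a set $B$ of players, let
\[
D_B(\mu)=\E_{a\sim\mu}\KL\big(\mu(\cdot\mid a_{-B})\,\|\,\pi(\cdot\mid a_{-B})\big),
\]
and abbreviate $D_{\{i\}}$ to $D_i$.

\begin{lemma}\label{lem:entropy}
Let $\cP$ partition $[N]$ into blocks of size at most $k$ and cutwidth at most $w$. For every game played on $J$ and every distribution $\mu$,
\[
D(\mu)\le 2Ak^2(2+\beta+\log A)e^{\beta w}\sum_{i}D_i(\mu)+\beta\cut(\cP).
\]
\end{lemma}

The third is the key step. It turns the absence of a good partition into a metastable set of a coordination game.

\begin{lemma}\label{lem:trap}
Suppose $w=w_J(\delta)>0$, and put $\gamma=\delta/32$. There exist a set $R\subseteq[N]$, numbers $g_v\in[\gamma,1/8]$ for $v\in R$ with $g(R)>\gamma N$, and a nonempty family $\Omega\subseteq2^R$ closed under taking subsets, with the following property. Let $\theta\ge80/\gamma$, and for $S\subseteq R$ and $\cF\subseteq2^R$ write
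\[
\partial S=J(S,R\setminus S),\qquad W(S)=e^{-\theta(\partial S-g(S))},\qquad W(\cF)=\sum_{S\in\cF}W(S).
\]
Then, for every $v\in R$,
\begin{align}
W(\{S\in\Omega:v\in S\})&\le\tfrac14W(\Omega),\label{eq:sparse}\\
\sum_{S\in\Omega:\ S+v\notin\Omega}\min\{W(S),W(S+v)\}&\le e^{-\theta w/16}\,W(\Omega).\label{eq:flux}
\end{align}
\end{lemma}

The fourth converts the small escape rate \eqref{eq:flux} into two bounds on the convergence time.

\begin{lemma}\label{lem:slow}
Let $A\ge4$ and $\delta=20480\,\epsilon$, and suppose $w=w_J(\delta)>0$.
\begin{enumerate}
\item[(i)] $T_J(\epsilon)\ge Nw/32$.
\item[(ii)] If every connected component of $J$ has at most $K$ players, then $T_J(\epsilon)\ge Ne^{w/(128\epsilon)}/(4K)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound:} Set
\begin{equation}\label{eq:Lambda}
\beta=\frac{4\log A}{\epsilon},\qquad x=\frac{w_J(\epsilon/8)}{\epsilon},\qquad\Lambda=256\,\beta A^{1+6x}.
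\end{equation}
Lemma~\ref{lem:blocks} gives a partition with cut at most $\epsilon N/4$, cutwidth at most $\epsilon x$, and block size at most $1+8x\le8A^x$. Since $2+\beta+\log A\le2\beta$, Lemma~\ref{lem:entropy} yields
\[
D(\mu)\le\Lambda\sum_iD_i(\mu)+\beta\epsilon N/4.
\]
By the chain rule, a revision by player $i$ lowers $D(\mu)$ by exactly $D_i(\mu)$. Convexity then gives
\begin{equation}\label{eq:recursion}
D(\mu^{t+1})\le D(\mu^t)-\frac1N\sum_iD_i(\mu^t)\le D(\mu^t)-\frac{D(\mu^t)-\beta\epsilon N/4}{N\Lambda}.
\end{equation}
Also $D(\mu^0)\le\log(1/\min_a\pi(a))\le N(\beta+\log A)\le2\beta N$. Hence
\[
D(\mu^t)\le\beta\epsilon N/4+2\beta Ne^{-t/(N\Lambda)}.
\]
The Shannon entropy of any $\mu$ is at most $N\log A$, and $\sum_ae^{\beta\Phi(a)}\ge e^{\beta\max\Phi}$. Therefore $D(\mu)\ge\beta N\ell(\mu)-N\log A$, and
\[
\ell(\mu^t)\le\epsilon/2+2e^{-t/(N\Lambda)}\le3\epsilon/4\qquad\text{for all }t\ge N\Lambda\log(8/\epsilon).
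\]
This proves the upper bound.

\medskip\noindent\textbf{Lower bound:} Let $\delta=20480\,\epsilon$ and $w=w_J(3\delta)$, so that $w\ge w_J(2^{16}\epsilon)$. If $w=0$, take the game $U_i(a)=a_i\in\{0,1\}$ started at zero. Its loss is at least $1-t/N$, so $T_J(\epsilon)\ge(1-\epsilon)N\ge\sqrt\epsilon N$.

Now suppose $w>0$, and put $w'=w_J(\delta)\ge w$. Lemma~\ref{lem:blocks} gives a partition $\cP$ with cut at most $2\delta N$ and blocks of size at most $K=\lceil w'/\delta\rceil$. These blocks cannot all be singletons, because $w>0$. Thus $w'>\delta$ and $K\le2w'/\delta$.

Obtain $J'$ from $J$ by deleting the weights between blocks of $\cP$. Take a partition attaining $w_{J'}(\delta)$ and form its common refinement with $\cP$. The refinement has $J$-cut at most $3\delta N$, and $J=J'$ inside each of its blocks. Hence $w_{J'}(\delta)\ge w$. Moreover, every game played on $J'$ is played on $J$, so $T_J\ge T_{J'}$.

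Apply Lemma~\ref{lem:slow}(i) to $J$ and Lemma~\ref{lem:slow}(ii) to $J'$, and multiply the two bounds:
\[
\Big(\frac{T_J(\epsilon)}N\Big)^2\ge\frac{w'}{32}\cdot\frac{e^{w/(128\epsilon)}}{4K}\ge\frac{\delta}{256}\,e^{w/(128\epsilon)}\ge\epsilon\,e^{w/(128\epsilon)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trap}}

Think of $S$ as the set of adopters of a new action, of $g(S)$ as their benefit, and of $\partial S$ as the cost of miscoordination. We choose benefits that are large in total but too small to sustain any group of low cutwidth. We then place a barrier in front of each minimal group that could nearly sustain itself, and sum the escape rates over these groups.

\paragraph{Step 1: choosing the benefits.}
Call a nonempty set $X$ \emph{narrow} if $\cw(X)<w$. Singletons are narrow, and so are nonempty subsets of narrow sets. Every partition of $[N]$ into narrow sets has cut greater than $\delta N$.

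Start with $R=[N]$. As long as some narrow $X\subseteq R$ satisfies $J(X,R\setminus X)<\delta|X|/2$, remove it from $R$. These removals cut a total weight of at most $\delta N/2$. So the final $R$ is nonempty, and every partition of $R$ into narrow sets has cut greater than $\delta N/2$. All sets below are subsets of this $R$. By construction, every narrow set satisfies $\partial X\ge\delta|X|/2$.

Let $h\in\mathbb R_{\ge0}^R$ maximize $h(R)$ subject to $h(X)\le\partial X$ for all narrow $X$. Linear programming duality gives weights $y_X\ge0$ on the narrow sets such that
\[
\sum_{X\ni v}y_X\ge1\quad\text{for all }v\in R,\qquad\sum_Xy_X\,\partial X=h(R).
\]
We round this fractional cover as in \cite{kt}; see \cite{lovasz} for related fractional partitions. Give each $X$ an independent exponential clock of rate $y_X$, and assign each player to the first set to ring that contains her. This partitions $R$ into narrow sets.

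Players $u,v$ are separated only if the first set to ring that meets $\{u,v\}$ contains exactly one of them. The sets meeting $\{u,v\}$ have total rate at least one, so this has probability at most $\sum_{X:|X\cap\{u,v\}|=1}y_X$. The expected cut is therefore at most $h(R)$, which shows that $h(R)>\delta N/2$.

Put $g_v=(h_v+\delta/2)/16$. Then $g_v\ge\gamma$, $g(R)>\gamma N$, and
\begin{equation}\label{eq:narrow}
\partial X\ge8g(X)\qquad\text{for every narrow }X.
\end{equation}
Taking $X=\{v\}$ gives $g_v\le1/8$.

\paragraph{Step 2: counting critical sets.}
Call a nonempty set $X$ \emph{insular} if $\partial X<2g(X)+2\gamma$. Call a set \emph{critical} if it is insular and has no proper insular subset, and \emph{loose} if it has no insular subset at all. By \eqref{eq:narrow}, a critical set $C$ is not narrow. In particular $|C|\ge2$, so $2\gamma\le g(C)$ and
\begin{equation}\label{eq:critical}
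\partial C<3g(C).
\end{equation}
We claim that, for every $v\in R$,
\begin{equation}\label{eq:count}
\sum_{C\ni v\text{ critical}}2^{|C|}e^{-5g(C)/\gamma}\le1.
\end{equation}

Let $\cQ$ partition a critical set $C$ into $l+1\ge2$ parts. No part is insular, so
\[
2\cut(\cQ)=\sum_{X\in\cQ}\partial X-\partial C>2\gamma l.
\]
We exploit this through random contraction \cite{karger}. Let each pair $\{i,j\}\subseteq R$ appear as an edge at an independent exponential time of rate $J_{ij}$. Suppose that no edge leaving $C$ has appeared and that $C$ has $l+1$ components. By memorylessness, two of these components merge before an edge leaves $C$ with probability at least $\gamma l/(\gamma l+\partial C)$.

Write $s=|C|$ and $b=\partial C/\gamma$. The probability that $C$ is a component at some time is thus at least
\[
\prod_{l=1}^{s-1}\frac{l}{l+b}=\binom{s-1+b}{s-1}^{-1}\ge2^{-s-b}.
\]
The last inequality holds for real $b\ge0$, because $\sum_{n\ge0}\binom{n+b}{n}2^{-n}=2^{b+1}$.

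The components containing $v$ are nested, so at most one of each size ever occurs. Summing over sizes with weights $2^{-s}$ gives
\[
\sum_{C\ni v\text{ critical}}2^{-2|C|-\partial C/\gamma}\le1.
\]
Since $3|C|+\partial C/\gamma\le6g(C)/\gamma$ and $2^6\le e^5$, this proves \eqref{eq:count}.

\paragraph{Step 3: defining $\Omega$.}
For a critical set $C$, let $f_C(X)=J(X,C\setminus X)$ for $X\subseteq C$. This function is submodular. Call $Y\subseteq C$ \emph{accessible} if it has an ordering in which every initial segment, including $Y$ itself, satisfies $f_C<w$. The empty set is accessible. The set $C$ is not, since it is not narrow.

We define a family $\cD_C$ of subsets of $C$ in two cases.
\begin{itemize}
\item If $g(C)\ge w$, call $C$ \emph{heavy}, and let $\cD_C$ consist of all proper subsets of $C$.
\item If $g(C)<w$, call $C$ \emph{light}, and let $\cD_C$ consist of all subsets of accessible sets.
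\end{itemize}
Set
\[
\Omega=\{S\subseteq R:\ S\cap C\in\cD_C\text{ for every critical }C\}.
\]
This family contains $\emptyset$ and is closed under taking subsets. Its members are loose, because $C\notin\cD_C$.

For a light set $C$ and $v\in C$, we claim that
\begin{equation}\label{eq:barrier}
X\in\cD_C,\quad X+v\notin\cD_C\quad\Longrightarrow\quad f_C(X+v)\ge w.
\end{equation}
The argument is an uncrossing of the kind used in \cite{brst,montanari}. Choose an accessible $Y\supseteq X$; necessarily $v\notin Y$. Let $Z$ minimize $f_C$ among the sets with $X\subseteq Z\subseteq Y$. For each initial segment $Y'$ of $Y$,
\[
f_C(Y'\cap Z)\le f_C(Y')+f_C(Z)-f_C(Y'\cup Z)\le f_C(Y')<w.
\]
So $Z$ is accessible. The set $Z+v$ is not, as it contains $X+v$, and hence $f_C(Z+v)\ge w$. By submodularity,
\[
f_C(X+v)\ge f_C(Z+v)+f_C(X)-f_C(Z)\ge w.
\]

\paragraph{Step 4: a local tail bound.}
For any $C\subseteq R$ and $m\ge0$, let $\cF(C,m)$ be the family of loose sets $S$ such that
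\[
S\setminus C\in\Omega\qquad\text{and}\qquad\max\{g(S\cap C),\ J(S\cap C,C\setminus S)\}\ge m.
\]
We show that
\begin{equation}\label{eq:tail}
W(\cF(C,m))\le2^{|C|}e^{-\theta m/4}\,W(\Omega).
\end{equation}

We use a random-cluster expansion \cite{fk,ck}. For $\lambda>0$, declare each pair $\{i,j\}\subseteq R$ open independently with probability $1-e^{-\lambda J_{ij}}$. Let $c_\lambda(X)$ be the probability that the open pairs inside $X$ connect $X$. Classifying the open pairs inside $S$ by their components gives
\[
1=\sum_{\cQ}e^{-\lambda\cut(\cQ)}\prod_{X\in\cQ}c_\lambda(X),
\]
where $\cQ$ ranges over the partitions of $S$. For each such partition, $W(S)=e^{2\theta\cut(\cQ)}\prod_{X\in\cQ}W(X)$. Taking $\lambda=2\theta$, we obtain
\begin{equation}\label{eq:expansion}
W(S)=\sum_{\cQ}\prod_{X\in\cQ}\zeta(X),\qquad\zeta(X)=c_{2\theta}(X)W(X).
\end{equation}

Retain each open pair independently with probability $1/16$. A given spanning tree of $X$ survives with probability at least $16^{-|X|}$. By concavity, $(1-e^{-2\theta J_{ij}})/16\le1-e^{-\theta J_{ij}/8}$. Therefore $c_{2\theta}(X)\le16^{|X|}c_{\theta/8}(X)$.

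If $X$ is nonempty and not insular, then $\partial X\ge2g(X)\ge2\gamma|X|$. This gives $W(X)\le e^{-\theta\partial X/2}$ and, as $\theta\gamma\ge80$, also $16^{|X|}\le e^{\theta\partial X/8}$. Hence
\[
\zeta(X)e^{\theta\partial X/4}\le c_{\theta/8}(X)e^{-\theta\partial X/8}.
\]
The right side is the probability that $X$ is a component of the open graph on $R$ for $\lambda=\theta/8$. Consequently, for each $u\in R$,
\begin{equation}\label{eq:polymer}
\sum_{X\ni u\text{ not insular}}\zeta(X)e^{\theta\partial X/4}\le1.
\end{equation}

Now expand each $S\in\cF(C,m)$ by \eqref{eq:expansion}. Split each partition into the parts $\cQ_1$ that meet $C$ and the remaining parts $\cQ_2$. No part is insular, because $S$ is loose. The sum $\sum_{X\in\cQ_1}\partial X$ is thus at least $g(S\cap C)$. It is also at least $J(S\cap C,C\setminus S)$, so it is at least $m$.

Index each part of $\cQ_1$ by its least element in $C$. By \eqref{eq:polymer}, the sum of $\prod_{X\in\cQ_1}\zeta(X)$ over all possible $\cQ_1$ is at most
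\[
e^{-\theta m/4}\prod_{u\in C}\Big(1+\sum_{X\ni u\text{ not insular}}\zeta(X)e^{\theta\partial X/4}\Big)\le2^{|C|}e^{-\theta m/4}.
\]
The collection $\cQ_2$ partitions a subset of $S\setminus C$, and this subset belongs to $\Omega$. By \eqref{eq:expansion}, the corresponding sum over all possible $\cQ_2$ is at most $W(\Omega)$. Multiplying the two bounds proves \eqref{eq:tail}.

\paragraph{Step 5: combination.}
Inequality \eqref{eq:sparse} follows from \eqref{eq:tail} with $C=\{v\}$ and $m=\gamma$, since $2e^{-20}\le1/4$.

For \eqref{eq:flux}, put $m_C=(w+g(C))/4$. Suppose $S\in\Omega$ and $S+v\notin\Omega$. We show that $S$ or $S+v$ belongs to $\cF(C,m_C)$ for some critical $C\ni v$.

\emph{Case 1: $S+v$ is loose.} Some critical $C\ni v$ satisfies $(S+v)\cap C\notin\cD_C$. It is light, because $C\not\subseteq S+v$. By \eqref{eq:barrier}, $f_C((S+v)\cap C)\ge w\ge m_C$. As $(S+v)\setminus C\subseteq S$, we conclude that $S+v\in\cF(C,m_C)$.

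\emph{Case 2: $S+v$ contains a critical set $C$.} Then $v\in C$ and $S\cap C=C-v$. Since $f_C(C)=0$, implication \eqref{eq:barrier} shows that $C$ is heavy, and so $m_C\le g(C)/2$. If $g_v\le g(C)/2$, then $g(S\cap C)\ge m_C$. Otherwise, \eqref{eq:narrow} and \eqref{eq:critical} give
\[
J(C-v,\{v\})\ge\partial\{v\}-\partial C\ge8g_v-3g(C)\ge m_C.
\]
Either way, $S\in\cF(C,m_C)$.

For fixed $v$, each of the sets $S$ and $S+v$ determines $S$. By \eqref{eq:tail}, the left side of \eqref{eq:flux} is therefore at most
\[
\sum_{C\ni v\text{ critical}}W(\cF(C,m_C))\le e^{-\theta w/16}\,W(\Omega)\sum_{C\ni v\text{ critical}}2^{|C|}e^{-\theta g(C)/16}.
\]
Since $\theta/16\ge5/\gamma$, the last sum is at most one by \eqref{eq:count}.\qed

\subsection{Proof of Lemma~\ref{lem:slow}}

\paragraph{The game.}
The partition into singletons has cut at most $N/2$, so $w>0$ implies $\delta<1/2$. In particular $\epsilon<1/16$. Take $R$, $g$ and $\Omega$ from Lemma~\ref{lem:trap}, where now $\gamma=640\,\epsilon$. Each player chooses $a_i=(s_i,r_i)\in\{0,1\}^2$. With $S(a)=\{v\in R:s_v=1\}$, define
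\[
\Phi(a)=\tfrac12\big(g(S(a))-\partial S(a)\big)+4\epsilon\sum_ir_i,\qquad
U_i(a)=\Phi(a)-\min_{a_i'}\Phi(a_i',a_{-i}).
\]
The utilities lie between $0$ and $\frac12(\frac18+1)+4\epsilon<1$. Each mixed difference of $\Phi$ in players $i,j$ equals $0$ or $\pm J_{ij}$. So the game is played on $J$.

\paragraph{High temperature.}
Suppose $\beta\le1/(4\epsilon)$, and take $\mu^0=\pi$. At every time, $r_i=0$ with probability at least $1/(1+e)>1/4$. The loss therefore always exceeds $\epsilon$, and $\tau=\infty$.

\paragraph{Low temperature.}
Suppose $\beta>1/(4\epsilon)$. Then $\theta=\beta/2\ge80/\gamma$, and the law of $S(a)$ under $\pi$ is proportional to $W$. Let
\[
\nu=\pi(\,\cdot\mid S(a)\in\Omega),\qquad q=e^{-\beta w/32}.
\]
Define a \emph{confined chain} $\tilde a^t$ that proposes moves by log-linear learning, but cancels a move if it would take $S$ outside $\Omega$. This chain is reversible with respect to $\nu$, and we start it from $\nu$.

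A revision by player $v$ preserves $\pi$. Under $\pi$, the probability that it moves $S$ to $S+v$ is thus at most the smaller of the probabilities of these two sets. By \eqref{eq:flux}, a revision by $v$ in the confined chain is canceled with probability at most $q$, at every time. For $v\notin R$ it is never canceled.

Run unconfined log-linear learning $a^t$ from $a^0=\tilde a^0$. Select the same player in both chains, and couple her two proposals maximally. Let $d_t=\max_v\Pr(a_v^t\ne\tilde a_v^t)$. Comparing with the all-ones profile and using \eqref{eq:sparse}, we obtain
\[
N\ell(\mu^t)\ge\tfrac12\sum_{v\in R}g_v\Pr(s_v^t=0)\ge\tfrac12\,g(R)\big(\tfrac34-d_t\big).
\]
Since $g(R)>640\,\epsilon N$, the loss exceeds $\epsilon$ whenever $d_t\le1/4$. It remains to bound $d_t$.

\paragraph{Proof of (i).}
Suppose that $v$ revises while her two current actions agree. By \eqref{eq:swap}, the difference between her two utility vectors has range at most
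\[
x=\sum_uJ_{vu}\mathbf 1\{a_u^t\ne\tilde a_u^t\}.
\]
Each proposal probability in one chain is then at least $e^{-\beta x}$ times its counterpart in the other. So the proposals differ with probability at most $\beta x$. As the row sums of $J$ are at most one,
\[
d_{t+1}\le d_t+\frac{q+\beta d_t}{N},\qquad\text{and hence}\qquad d_t\le\frac q\beta\,e^{\beta t/N}.
\]
For $t\le Nw/32$, this is at most $1/\beta<1/4$. Thus $\tau\ge Nw/32$.

\paragraph{Proof of (ii).}
The two chains agree on a component of $J$ until the first cancellation in that component. Hence $d_t\le Kqt/N$, and
\[
\tau\ge\frac{N}{4Kq}\ge\frac{Ne^{w/(128\epsilon)}}{4K}.
\]
The game does not depend on $\beta$, so both bounds apply to $T_J(\epsilon)$.\qed

\section{Robustness of log-linear learning}

We now treat the two modifications of the learning rule considered in \cite{maddux}.

\subsection{Reduced feedback}

In binary log-linear learning \cite{arslan}, the selected player draws a uniform trial action. She chooses between it and her current action with probabilities proportional to $e^{\beta U_i}$, so she needs only two utility values. Define $T_J^{\rm bin}(\epsilon)$ like $T_J(\epsilon)$, using this rule.

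\begin{theorem}\label{thm:binary}
Let $A\ge4$ and $\epsilon\in(0,1/4]$. For every network $J$, both bounds of Theorem~\ref{thm:main} hold for $T_J^{\rm bin}(\epsilon)$, with $AC_A$ in place of $C_A$.
\end{theorem}

\begin{proof}
Whatever her current action, player $i$ ends her revision at $y$ with probability at least $p_i(y\mid a_{-i})/A$. Her revision is also reversible with respect to $\pi$. It is therefore a mixture of a log-linear revision, with weight $1/A$, and another kernel that preserves $\pi$. By convexity and data processing, it lowers $D(\mu)$ by at least $D_i(\mu)/A$. The proof of the upper bound now applies with $A\Lambda$ in place of $\Lambda$.

The lower bound used only three properties of the rule. One player moves per round, each revision is reversible with respect to $\pi$, and the coupled proposals differ with probability at most $\beta x$ when the player's current actions agree. For the binary rule, the last property follows by conditioning on a common trial action.
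\end{proof}

\subsection{Perturbed log-linear learning}

Suppose that players are selected as before, but that the selected player samples from a distribution $\hat p_i^t$. This distribution may depend on the entire history and on additional randomness, so play need not be Markovian.

\begin{theorem}\label{thm:robust}
Let $A\ge4$ and $\epsilon\in(0,1/4]$. Consider a game played on $J$, and take $\beta$ and $\Lambda$ from \eqref{eq:Lambda}. If $\KL(\hat p_i^t\,\|\,p_i(\cdot\mid a_{-i}^t))\le\kappa$ at every revision, then, for every $\mu^0$,
\[
\ell(\mu^t)\le\frac{3\epsilon}4+\frac{\Lambda\kappa}\beta\qquad\text{for all }t\ge N\Lambda\log(8/\epsilon).
\]
\end{theorem}

\begin{proof}
A revision by $i$ leaves the law of $a_{-i}$ unchanged. Given $a_{-i}$, the law of her new action is an average of distributions $\hat p_i^t$. By convexity, its relative entropy with respect to $p_i(\cdot\mid a_{-i})$ is at most $\kappa$. So \eqref{eq:recursion} holds with an extra term $\kappa$. This adds at most $N\Lambda\kappa$ to the bound on $D(\mu^t)$, and hence $\Lambda\kappa/\beta$ to the bound on the loss.
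\end{proof}

If every observed utility is corrupted by at most $\xi$, Hoeffding's lemma allows $\kappa=\beta^2\xi^2/2$. If players explore uniformly with probability $\xi$, convexity allows $\kappa=\beta\xi$. Along a hyperfinite sequence, $\Lambda$ is bounded for each fixed $\epsilon$. In both cases, $\epsilon$-efficiency in linear time then survives a positive level $\xi$ that does not depend on $N$.

\section{Conclusion}

On every normalized network, the worst-case time to $\epsilon$-efficiency of log-linear learning is governed by the residual cutwidth at scale $\epsilon$, divided by $\epsilon$. The residual cutwidth is the height of the barriers that cannot be ignored at this accuracy. The factor $1/\epsilon$ is the inverse temperature that the accuracy forces on the players.

The lower bound concerns log-linear learning and its binary variant, at a constant temperature and from a worst-case initial distribution. We do not determine the corresponding times for varying temperatures, for a uniformly random start, or for other learning rules.

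\appendix

\section{Background on entropy and variance}

Let $\rho$ be a positive distribution on a finite set, with smallest mass $\rho_*$. For $f\ge0$, write $\Ent_\rho f=\E_\rho[f\log f]-\E_\rho f\log\E_\rho f$. We use the standard comparison
\begin{equation}\label{eq:entvar}
\Var_\rho\sqrt f\le\Ent_\rho f\le\Big(2+\log\frac1{\rho_*}\Big)\Var_\rho\sqrt f.
\end{equation}
For the first inequality, normalize $\E_\rho f=1$. Jensen's inequality gives
\[
\Ent_\rho f\ge-2\log\E_\rho\sqrt f\ge1-(\E_\rho\sqrt f)^2.
\]
The second is trivial on a single point. Otherwise, by \cite[Theorem A.1]{dsc}, it holds with the constant $\log(1/\rho_*-1)/(1-2\rho_*)$, read as $2$ at $\rho_*=1/2$. This constant is at most $2+\log(1/\rho_*)$.

\section{Remaining proofs}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:blocks}}

Let $k=\max\{1,\lceil w/\delta\rceil\}$. Take a partition attaining $w_J(\delta)$ and an optimal ordering of each block. Choose a uniform residue modulo $k$, and split each block after every position with that residue. Each split adds at most $w$ to the cut, and the expected number of splits is at most $N/k$. For some residue, the added weight is thus at most $wN/k\le\delta N$.\qed

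\subsection{Proof of Lemma~\ref{lem:entropy}}

\paragraph{Between blocks.}
Changing a profile $a$ into $b$ one block at a time and applying \eqref{eq:swap}, we get
\[
\Phi(b)-\Phi(a)\le\sum_{B\in\cP}\big(\Phi(b_B,a_{-B})-\Phi(a)\big)+\cut(\cP).
\]
Multiply by $\beta$, exponentiate, and sum over $b$. This gives
\[
\frac1{\pi(a)}\le e^{\beta\cut(\cP)}\prod_{B\in\cP}\frac1{\pi(a_B\mid a_{-B})}.
\]
Take logarithms and average over $a\sim\mu$. The Shannon entropies under $\mu$ satisfy $H(a)\ge\sum_BH(a_B\mid a_{-B})$, by the chain rule and because conditioning reduces entropy. Subtracting, we obtain
\begin{equation}\label{eq:between}
D(\mu)\le\sum_{B\in\cP}D_B(\mu)+\beta\cut(\cP).
\end{equation}

\paragraph{Within a block.}
We follow the canonical-path argument of \cite{berger}. Fix a block $B$ and a value of $a_{-B}$ with positive $\mu$-probability. Put $\rho=\pi(\cdot\mid a_{-B})$, $f=\mu(\cdot\mid a_{-B})/\rho$ and $\phi=\sqrt f$. Label the players of $B$ as $1,\dots,|B|$ in an optimal order.

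For profiles $x,y$ on $B$, let $z^l=(y_{\le l},x_{>l})$ and $\bar z^l=(x_{\le l},y_{>l})$. By \eqref{eq:swap},
\[
\rho(x)\rho(y)\le e^{\beta w}\rho(z^l)\rho(\bar z^l)\qquad\text{for }0\le l\le|B|.
\]
The pair $(z^l,\bar z^l)$ determines $(x,y)$. Apply this observation at both $l-1$ and $l$. The pairs $(x,y)$ with $z^{l-1}=z$ and $z^l=z'$ then have total mass at most $e^{\beta w}\min\{\rho(z),\rho(z')\}$.

Now $\Var_\rho\phi=\frac12\sum_{x,y}\rho(x)\rho(y)(\phi(x)-\phi(y))^2$. The Cauchy--Schwarz inequality along the path $z^0,\dots,z^{|B|}$ yields
\begin{align*}
\Var_\rho\phi&\le\frac k2e^{\beta w}\sum_l\ \sum_{z,z':\,z_{-l}=z'_{-l}}\min\{\rho(z),\rho(z')\}\big(\phi(z)-\phi(z')\big)^2\\
&\le2Ake^{\beta w}\sum_l\E_\rho\Var_\rho(\phi\mid z_{-l}).
\end{align*}
The second line uses $(\phi(z)-\phi(z'))^2\le2(\phi(z)-m)^2+2(\phi(z')-m)^2$ with $m=\E_\rho[\phi\mid z_{-l}]$.

The potential varies by at most $k$ on the block, so $\log(1/\rho_*)\le k(\beta+\log A)$. Apply the right inequality of \eqref{eq:entvar} to $\rho$, and the left one to each conditional law. Averaging over $a_{-B}$ under $\mu$ gives
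\[
D_B(\mu)\le2Ak^2(2+\beta+\log A)e^{\beta w}\sum_{i\in B}D_i(\mu).
\]
Together with \eqref{eq:between}, this proves the lemma.\qed

\subsection{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

We estimate $w_J(\delta)$ for each family. Lemma~\ref{lem:blocks} implies that, for any integer $k\ge1$,
\begin{equation}\label{eq:iso}
J(X,[N]\setminus X)>4\delta|X|\ \text{ whenever }1\le|X|\le k\quad\Longrightarrow\quad w_J(\delta)>\delta k.
\end{equation}
Indeed, under this hypothesis every partition into blocks of size at most $k$ has cut greater than $2\delta N$.

\paragraph{Tori.}
Put $s=1$ in the nearest-neighbor case. For $|X|\le N/2$, we have $J(X,[N]\setminus X)\ge c|X|^{1-s/d}$ with a constant $c>0$. For nearest neighbors, this is the edge-isoperimetric inequality. For long-range weights, it holds because each member of $X$ has at least $|X|$ nonmembers within distance $O(|X|^{1/d})$. By \eqref{eq:iso}, $w_J(\delta)$ is at least a constant times $\delta^{1-d/s}$.

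Conversely, divide the torus into boxes with sides between $L$ and $2L$, and order each box lexicographically. Let $J(z)$ be the weight at displacement $z$, and put
\[
\psi(L)=\sum_zJ(z)\min\{1,|z|/L\}=O(L^{-s}).
\]
A pair with displacement $z$ is split by a box boundary, or by an initial segment of a box, only if it lies within distance $O(|z|)$ of the relevant hyperplane. So the partition has cut $O(N\psi(L))$, and each box has cutwidth $O(L^d\psi(L))$. Taking $L$ to be a large multiple of $\delta^{-1/s}$ shows that $w_J(\delta)=\Theta(\delta^{1-d/s})$.

\paragraph{Binary trees.}
A complete binary tree on $m$ vertices has cutwidth $\Theta(\log m)$ \cite{lengauer}. For $m=2^j-1$, the full tree contains $(N+1)/(m+1)$ disjoint bottom subtrees of size $m$. Taking these as blocks, and all other vertices as singletons, cuts weight $O(N/m)$. Conversely, a partition with cut at most $\delta N$ cuts at most $3\delta N$ edges. If $m+1\le1/(3\delta)$, it leaves one of these subtrees inside a single block. Hence $w_J(\delta)=\Theta(\log(1/\delta))$.

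\paragraph{Planar graphs.}
Every planar graph on $m$ vertices has a balanced separator of $O(\sqrt m)$ vertices, and deleting $O(N/\sqrt k)$ vertices from a planar graph on $N$ vertices suffices to leave components of size at most $k$ \cite{lt}. With bounded degree, $k=O(\delta^{-2})$ therefore achieves a cut of at most $\delta N$. Ordering each component recursively along its separators gives cutwidth $O(\sqrt k)$. Thus $w_J(\delta)=O(1/\delta)$.

\paragraph{Complete graphs and expanders.}
Here $J(X,[N]\setminus X)\ge\lambda|X|$ for $|X|\le N/2$, with $\lambda>0$ fixed. For $\delta\le\lambda/5$, monotonicity and \eqref{eq:iso} give
\[
N/2\ge w_J(\delta)\ge w_J(\lambda/5)\ge\lambda\lfloor N/2\rfloor/5.
\]

Substituting these estimates into Theorem~\ref{thm:main} proves the corollary, since each exponent in Table~\ref{tab:rates} dominates $\log(1/\epsilon)$.\qed

\end{document}
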